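\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title[Control for 4NLS at low regularity]{Stabilization and control for the cubic biharmonic Schr\"odinger equation below $L^2$ and at critical regularity, under geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cubic fourth order Schr\"odinger equation on a closed manifold of dimension $d\le 8$, defocusing if $d\ge4$, with a control supported in an open set that satisfies the geometric control condition. We show that a localized feedback of order three makes the equation globally well posed and exponentially stable in $H^s$ for $s\ge s_d$, where $s_1=-7/6$, $s_2=-4/5$ and $s_d=d/2-2$ for $3\le d\le 8$. We deduce exact controllability in large time between arbitrary states of $H^s$. On the circle this goes well below $L^2$, without renormalization. For $d\ge3$ it reaches the scaling exponent, and it includes large data in the energy-critical dimension $8$. No unique continuation hypothesis is made. If $d\neq2$ and the control region is not dense, no localized pseudodifferential feedback in a natural class gives a locally Lipschitz flow below $s_d$.
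\end{abstract}
\maketitle

\section{Introduction}

\subsection{The model}
The cubic fourth order Schr\"odinger equation (4NLS)
\begin{equation}\label{eq}
i\partial_tu+\Delta u-\Delta^2u=\lambda|u|^2u+f
\end{equation}
goes back, for $f=0$, to Karpman's work on higher order dispersion in Kerr media \cite{Ka}. We consider it on a smooth compact connected Riemannian manifold $M$ without boundary, of dimension $d$. For $d=1$ we take $M=\T=\R/2\pi\mathbb Z$. The scaling $u\mapsto N^2u(N^4t,Nx)$ of the leading terms singles out the Sobolev exponent $d/2-2$. Thus the equation is mass-critical for $d=4$ and energy-critical for $d=8$.

\subsection{Setting of the problem}
The control $f$ is supported in an open set $\omega\subset M$. Capistrano-Filho and Cavalcante \cite{CC} proved that on $\T$ the equation is exponentially stabilizable and exactly controllable in large time in $L^2$, for every nonempty $\omega$. Their argument and its successors start from the Cauchy theory of the free equation and inherit its limits. On the circle that theory stops at $L^2$. On a general manifold it stops far above scaling, because waves keep returning and the Strichartz estimates lose derivatives. A control, however, can absorb the returning waves. This leads to two questions.

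\smallskip\noindent\textbf{Stabilization problem.} What is the largest space $H^s(M)$ on which a feedback supported in $\omega$ gives a well-posed and exponentially stable system?

\smallskip\noindent\textbf{Exact control problem.} Can any two states of that space be joined by a controlled trajectory?

\subsection{Previous results}
For purely quartic dispersion on $\T$, Oh and Wang \cite{OW} showed that data in $H^s\setminus L^2$, with $s$ slightly negative, produce no solution. Only a renormalized equation survives there \cite{Kw,OW}. On the line, the flow is locally Lipschitz for $s\ge-1/2$ and is not uniformly continuous just below \cite{Se}. We know of no control result for 4NLS in a negative Sobolev space.

On manifolds, the scheme of Dehman, G\'erard and Lebeau \cite{DGL} for the second order equation was adapted to fractional dispersion in \cite{CP}. The closest result to ours is due to Song, Zheng and Zhou \cite{SZZ}. They treat defocusing 4NLS in $H^2$ under the geometric control condition, for $d\le4$ and, in the cubic case, on $\mathbb S^5$. Their stabilization theorem assumes a unique continuation property. For the second order equation such an assumption was removed by Loyola \cite{Lo}, but the pseudoconvexity condition used there fails for $\Delta^2$, as explained in \cite{SZZ}. Pausader \cite{Pa} proved global well-posedness and scattering for the defocusing energy-critical equation on $\R^8$. We are not aware of a large data result, with or without control, on a closed manifold of dimension $8$.

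\subsection{Notation and main results}
Put $L=\Delta^2-\Delta$, $\Lambda=(1-\Delta)^{1/2}$ and $\|u\|_s=\|\Lambda^su\|_{L^2}$. An open set satisfies the \emph{geometric control condition} (GCC) if it meets every geodesic of some fixed length. On $\T$ every nonempty open set does. We assume throughout:
\[
\text{(H)}\qquad \omega\text{ satisfies GCC};\quad 1\le d\le 8;\quad \lambda\in\R,\ \text{with }\lambda>0\text{ if }d\ge4 .
\]
By compactness we can fix a real $a\in C_c^\infty(\omega)$ such that $\{a\ne0\}$ satisfies GCC. With $H(u)=Lu+u+\lambda|u|^2u$, set
\[
\Gamma(u)=a\Lambda^3(au)\quad(d\le3),\qquad \Gamma(u)=a\Lambda^{-1}\big(aH(u)\big)\quad(d\ge4).
\]
The feedback $f=-i\Gamma(u)$ gives the closed loop system
\begin{equation}\label{cl}
\partial_tu+iLu+\Gamma(u)=-i\lambda|u|^2u,\qquad u(0)=u_0 .
\end{equation}
Its Lyapunov functional controls the norm of $H^{\sigma_d}$, where $\sigma_d=0$ for $d\le3$ and $\sigma_d=2$ for $d\ge4$. Finally, let
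\[
s_1=-\tfrac76,\qquad s_2=-\tfrac45,\qquad s_d=\tfrac d2-2\quad(3\le d\le8).
\]

As in \cite{DGL,CC}, global control combines a local result with stabilization. We need the local result only for smooth states.

\begin{proposition}\label{local}
There are $T_0,\epsilon>0$ such that any $u_0,u_1\in C^\infty(M)$ with $\|u_0\|_5,\|u_1\|_5<\epsilon$ are joined in time $T_0$ by a smooth solution of \eqref{eq}, with $f$ smooth and supported in $\omega$.
\end{proposition}

Our main result is the following. The spaces $X^s_T\subset C([0,T];H^s)$ are defined in Section \ref{s2}.

\begin{theorem}\label{stab}
Assume \textup{(H)} and let $s\ge s_d$. For every $u_0\in H^s(M)$, system \eqref{cl} has a unique global solution that belongs to $X^s_T$ locally in time. It is smooth for $t>0$, and the map $u_0\mapsto u\in C([0,T];H^s)$ is locally Lipschitz for every $T$.

There is $\gamma=\gamma(M,a)>0$ such that, for every compact set $\cB\subset H^s$, every $m\ge0$ and all $u_0\in\cB$,
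\[
\|u(t)\|_s\le C_{\cB}e^{-\gamma t}\|u_0\|_s\quad(t\ge0),\qquad
\|u(t)\|_m\le C_{\cB,m}e^{-\gamma t}\|u_0\|_s\quad(t\ge1).
\]
If $s\ge\sigma_d$, in particular if $d=8$ and $s=2$, then $\cB$ may be any bounded set.
\end{theorem}

\begin{theorem}\label{control}
Assume \textup{(H)}, let $s\ge s_d$ and let $\cB\subset H^s(M)$ be bounded. If $s=s_d$ and $d\le7$, assume that $\cB$ is compact. There is $T>0$ such that, for all $u_0,u_1\in\cB$, equation \eqref{eq} has a solution
\[
u\in C([0,T];H^s)\cap C((0,T);C^\infty(M)),\qquad u(0)=u_0,\quad u(T)=u_1,
\]
with a control $f\in L^1(0,T;H^{s-3/2})$ supported in $\omega$. On an initial interval $f$ is the feedback $-i\Gamma(u)$. After that it is piecewise smooth for $t<T$.
\end{theorem}

The last two sentences make the trajectory uniquely determined. We do not claim that the open loop problem is well posed in $H^s$. Our controls are rougher than the state, so the results of \cite{CC,SZZ} give more regular controls where they apply.

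To state optimality, call a feedback $\Gamma(u)=G_0u+G_1(|u|^2u)$ \emph{admissible} if $G_0,G_1$ are pseudodifferential operators with kernels supported in $\omega\times\omega$, $G_1$ has order at most $0$, and $-(iL+G_0)$ generates a $C_0$ semigroup on every $H^m$. Examples are $\Gamma=0$, $\Gamma(u)=a^2u$, and the feedback above.

\begin{theorem}\label{sharp}
Let $\lambda\neq0$ and $\overline\omega\ne M$, and consider \eqref{cl} with any admissible feedback.
\begin{enumerate}
\item[(i)] If $d=1$ and $s<-7/6$, there are smooth solutions $u_n$ and times $t_n\to0$ with $\|u_n(0)\|_s\to0$ and $\|u_n(t_n)\|_s\to\infty$.
\item[(ii)] If $s<d/2-2$, there are smooth solutions $u_n,\tilde u_n$, with data in any prescribed neighborhood of $0$ in $H^s$, and times $t_n\to0$, such that $\|(u_n-\tilde u_n)(0)\|_s\to0$ and $\inf_n\|(u_n-\tilde u_n)(t_n)\|_s>0$.
\end{enumerate}
\end{theorem}

In this sense the exponent $s_d$ in Theorem \ref{stab} is optimal for $d\ne2$. For $d=2$ we leave the range $-1\le s<-4/5$ open.

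Let us describe the proofs and their sources. The smoothing effect of a localized damping of positive order is due, for the Schr\"odinger equation, to Aloui \cite{Al}. Linares and Rosier \cite{LR} used such a feedback for the Benjamin--Ono equation. Smoothing yields Strichartz estimates without loss by the argument of Staffilani and Tataru \cite{ST}. On the circle we reach $-7/6$ through a new trilinear estimate, in weighted versions of the dissipative Bourgain spaces of Molinet and Ribaud \cite{MR}.

In dimension $8$ we show that each concentration of the solution can be traced back to a fixed portion of the initial datum, and that these portions are orthogonal. This is in the spirit of \cite{BG}. It uses Pausader's theorem, and an observation of Jao \cite{Ja} that rules out refocusing. For unique continuation we first prove analyticity in time, a strategy of Joly and Laurent \cite{JL}. We then need only an elliptic Carleman estimate and Kolmogorov's interpolation inequality, which avoids pseudoconvexity for $\Delta^2$.

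Section \ref{s2} contains the linear and trilinear estimates, Section \ref{s3} the Cauchy theory and Section \ref{s4} local controllability. Section \ref{s5} treats the energy-critical case and Section \ref{s6} unique continuation. Theorems \ref{stab} and \ref{control} are proved in Section \ref{s7}, and Theorem \ref{sharp} in Section \ref{s8}.

\section{Linear and trilinear estimates}\label{s2}

Let $\Gamma_0$ be the linear part of $\Gamma$. We write \eqref{cl} as
\begin{equation}\label{abs}
(\partial_t+A)u=J(|u|^2u),\qquad A=iL+\Gamma_0,
\end{equation}
with $J=-i\lambda$ if $d\le3$ and $J=-\lambda(i+a\Lambda^{-1}a)$ if $d\ge4$. The operator $J$ is bounded on $W^{s,r}$ for $1<r<\infty$. Lemmas \ref{smooth} and \ref{str} hold for every operator
\begin{equation}\label{class}
A=\pm i\Delta^2+G,
\end{equation}
where $G$ is a classical pseudodifferential operator of order $3$ with principal symbol $a^2|\xi|^3$. Time norms are over $[0,1]$ or a subinterval unless stated otherwise.

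\subsection{Smoothing and Strichartz estimates}
Set
\[
\|u\|_{Y^s}=\|u\|_{L^2H^{s+3/2}}+\|(\partial_t\pm i\Delta^2)u\|_{L^2H^{s-3/2}}.
\]

\begin{lemma}\label{smooth}
For every $s\in\R$, $-A$ generates a $C_0$ semigroup $S(t)$ on $H^s$. Solutions of $(\partial_t+A)u=F$ satisfy
\begin{equation}\label{max}
\|u\|_{L^\infty H^s}+\|u\|_{Y^s}\lesssim\|u(0)\|_s+\|F\|_{L^2H^{s-3/2}}.
\end{equation}
Moreover $\|S(t)\|_{H^s\to H^{s+m}}\lesssim t^{-m/3}$ for $m\ge0$ and $0<t\le1$.
\end{lemma}

\begin{proof}
Take the sign $+$; for the other sign, reverse the geodesic flow. Let $\phi_t$ be this flow on $S^*M$ and $X$ its generator. Put $g=T^{-1}\int_0^T(T-t)\,a^2\circ\phi_t\,dt$, extended homogeneously of degree $0$. For large $T$, GCC gives
\[
Xg+a^2=\frac1T\int_0^Ta^2\circ\phi_t\,dt\ge c>0 .
\]
Choose a symmetric $Q$ with principal symbol $|\xi|^{2s}e^{-g/2}$. After adding a lower order term, $\langle Qu,u\rangle\simeq\|u\|_s^2$. The operator $QA+A^*Q=i[Q,\Delta^2]+QG+G^*Q$ has principal symbol $2|\xi|^{2s+3}e^{-g/2}(Xg+a^2)$. By G\aa rding's inequality,
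\[
2\operatorname{Re}\langle QAu,u\rangle\ge c\|u\|_{s+3/2}^2-C\|u\|_s^2 .
\]
For large $C'$, the operator $A+C':H^{s+4}\to H^s$ is therefore accretive and injective. It is elliptic of index $0$, hence onto. The Lumer--Phillips theorem gives the semigroup. The energy estimate for $\langle Qu,u\rangle$ and the equation give \eqref{max}. Finally,
\[
t\|S(t)u_0\|_{s+3/2}^2\lesssim\int_0^t\|S(t')u_0\|^2_{s+3/2}\,dt'\lesssim\|u_0\|_s^2,
\]
and the last claim follows by iteration and interpolation.
\end{proof}

\begin{lemma}\label{decay}
For $A=iL+\Gamma_0$ there is $\gamma>0$ such that $\|S(t)\|_{H^s\to H^s}\le C_se^{-2\gamma t}$ for all $s$ and all $t\ge0$.
\end{lemma}

\begin{proof}
The semigroup is compact for $t>0$ and the eigenfunctions of $A$ are smooth. So it suffices to exclude $Av=zv$ with $v\ne0$ and $\operatorname{Re}z\le0$. Pair this equation with $v$ if $d\le3$, and with $(L+1)v$ if $d\ge4$. Taking real parts gives $av=0$, respectively $a(L+1)v=0$. Thus $\Gamma_0v=0$, and $v$ is an eigenfunction of $L$, hence of $\Delta$. It vanishes on $\{a\neq0\}$, so $v=0$.
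\end{proof}

We use a Littlewood--Paley decomposition with $P_N=\varphi(-\Delta/N^2)$ for dyadic $N\ge2$, and a low frequency piece $P_1$; see \cite{BGT}. Dinh \cite{Di}, extending \cite{BGT}, proved that for $\beta\in C_c^\infty(0,\infty)$ there is $c_0>0$ with
\begin{equation}\label{disp}
\|e^{it\Delta^2}\beta(-\Delta/N^2)\|_{L^1\to L^\infty}\lesssim N^d(1+N^4|t|)^{-d/2},\qquad |t|\le c_0N^{-3}.
\end{equation}
For $2<q\le\infty$ and $2\le r\le\infty$, put
\[
\alpha=\frac d2-\frac dr,\qquad \kappa=\kappa(q,r)=\max\Big\{\alpha-\frac4q,\ \frac\alpha2-\frac3q\Big\}.
\]

\begin{lemma}\label{str}
If $u$ is spectrally localized to $\Lambda\sim N$ and $\mu\ge N^3$, then, on $[0,1]$ or on $\R$,
\begin{equation}\label{piece}
\|u\|_{L^qL^r}\lesssim N^\kappa\big(\mu^{1/2}\|u\|_{L^2L^2}+\mu^{-1/2}\|(\partial_t\pm i\Delta^2)u\|_{L^2L^2}\big).
\end{equation}
If $r<\infty$ and $(\partial_t+A)u=F$, then
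\begin{equation}\label{strich}
\|u\|_{L^qW^{s-\kappa,r}}\lesssim\Big(\sum_NN^{2(s-\kappa)}\|P_Nu\|^2_{L^qL^r}\Big)^{1/2}\lesssim\|u(0)\|_s+\|F\|_{L^1H^s}.
\end{equation}
\end{lemma}

\begin{proof}
Bounded $N$ are trivial. Interpolating \eqref{disp} gives the $L^{r'}\to L^r$ bound $N^{2\alpha}(1+N^4|t|)^{-\alpha}$. Its norm in $L^{q/2}(|t|\le c_0N^{-3})$ is $O(N^{2\kappa})$, where the weak norm is used if $\alpha=2/q$. By $TT^*$, the localized free flow maps $L^2$ to $L^q(I;L^r)$ with norm $O(N^\kappa)$ whenever $|I|\le c_0N^{-3}$.

Partition time into such intervals, with $|I|\sim\mu^{-1}$. In each, apply Duhamel's formula from a time $t_I$ with $\|u(t_I)\|_0\le|I|^{-1/2}\|u\|_{L^2(I;L^2)}$. This proves \eqref{piece} on $I$, and we sum the squares since $q\geq2$.

The first inequality in \eqref{strich} is the Littlewood--Paley inequality. For $F=0$, the second follows from \eqref{piece} with $\mu=N^3$ and from \eqref{max}. Minkowski's inequality gives the general case.
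\end{proof}

\subsection{A trilinear estimate on the circle}
Let $d=1$. For dyadic $N\ge1$ and $\mu\ge N^3$, let $u_{N,\mu}$ be the part of a function $u$ on $\R\times\T$ with Fourier support in
\[
N\le\langle k\rangle<2N,\qquad \mu\le|\tau+k^4|+N^3<2\mu .
\]
With $\varpi(N,\mu)=\min\{\mu/N^3,N\}^{1/3}$, define
\begin{align*}
\|u\|_{X^s}&=\Big\|N^s\sum_\mu\varpi(N,\mu)\mu^{1/2}\|u_{N,\mu}\|_{L^2}\Big\|_{\ell^2_N},\\
\|F\|_{\cN^s}&=\Big\|N^s\sum_\mu\varpi(N,\mu)\mu^{-1/2}\|F_{N,\mu}\|_{L^2}\Big\|_{\ell^2_N}.
\end{align*}
Since $\varpi\ge1$ and
\begin{equation}\label{sum}
\textstyle\sum_\mu\varpi(N,\mu)\mu^{-1/2}\lesssim N^{-3/2},
\end{equation}
we have, on the whole time line,
\begin{equation}\label{emb}
Y^s\subset X^s\subset C_bH^s\cap L^2H^{s+3/2},\qquad L^2H^{s-3/2}\subset\cN^s .
\end{equation}

\begin{lemma}\label{tri}
For $-7/6\le s<0$ we have $\|u_1\bar u_2u_3\|_{\cN^s}\lesssim\prod_j\|u_j\|_{X^s}$.
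\end{lemma}

The product is defined as the limit of the products of spatial Fourier truncations. It is therefore local in time, and it is the usual product wherever the factors are smooth.

\begin{proof}
Call $u=u_{N,\mu}$ a \emph{block} if $\mu^{1/2}\|u\|_{L^2}\le1$. By \eqref{piece}, a block satisfies
\begin{equation}\label{bl}
\|u\|_{L^\infty L^2}\lesssim1,\quad \|u\|_{L^\infty}\lesssim N^{1/2},\quad\|u\|_{L^4L^\infty}\lesssim N^{-1/2},\quad\|u\|_{L^4}\lesssim N^{-5/8}.
\end{equation}
Let $\Pi_{\ge R}$ project on the spatial frequencies $|n|\ge R\ge1$. For blocks $u,v$ with parameters $(N_1,\mu_1)$ and $(N_2,\mu_2)$ we claim that
\begin{equation}\label{bil}
\|\Pi_{\ge R}(u\bar v)\|_{L^2}\lesssim R^{-3/2},\qquad \|uv\|_{L^2}\lesssim\max\{N_1,N_2\}^{-5/4}.
\end{equation}
We may assume $R^3\lesssim\max\mu_j$, since otherwise the projection vanishes. We have $|\partial_k(k^4-(k-n)^4)|\ge|n|^3$. Hence the convolution defining $\widehat{u\bar v}(\tau,n)$ runs over a set of measure
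\[
\lesssim\min\mu_j\,(1+R^{-3}\max\mu_j)\lesssim\mu_1\mu_2R^{-3}.
\]
Cauchy--Schwarz gives the first bound. As $|uv|=|u\bar v|$, the second follows from the first if $N_1\not\sim N_2$, and from the $L^4$ bound otherwise.

Now let $u_j$ be blocks with parameters $(N_j,\mu_j)$ and $\varpi(N_j,\mu_j)\mu_j^{1/2}\|u_j\|_{L^2}=1$. Let $N\ge N'\ge N''$ be the rearrangement of the $N_j$, and let $F=u_1\bar u_2u_3$. For an output frequency $K\lesssim N$ put
\[
\Theta=\Big(\frac{NN'N''}K\Big)^{7/6}\sum_\mu\varpi(K,\mu)\mu^{-1/2}\|F_{K,\mu}\|_{L^2}.
\]
It suffices to prove
\begin{equation}\label{goal}
\Theta\lesssim N^{-1/13}+\mathbf 1_{N'\sim N}\,(N''/N)^{2/3}K^{-1/3}.
\end{equation}
Indeed, the sums over the $\mu_j$ are $\ell^1$ sums, and the right side of \eqref{goal} is summable against three $\ell^2$ sequences, by Cauchy--Schwarz in $N\sim N'$. This gives the case $s=-7/6$. Larger $s$ follow because $NN'N''/K\gtrsim1$.

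\smallskip\noindent\emph{Case one: $K\ge N/100$.} By \eqref{bl}, $\|F\|_{L^2}\lesssim(N'N'')^{-1/2}$. Then \eqref{sum} gives $\Theta\lesssim(N'N'')^{2/3}N^{-3/2}\le N^{-1/6}$.

\smallskip\noindent\emph{Case two: $K<N/100$.} Write $k=k_1-k_2+k_3$ for the frequencies. Necessarily $N'\ge N/4$, and by symmetry we may assume $N_3\ge N/4$. Then $|k_1-k_2|=|k-k_3|\ge N/5$. So we may replace $u_1\bar u_2$ by $b=\Pi_{\ge N/5}(u_1\bar u_2)$, and Bernstein's inequality gives
\[
\|F_{K,\mu}\|_{L^2}\lesssim K^{1/2}\|b\|_{L^2}\|u_3\|_{L^\infty L^2}\lesssim K^{1/2}N^{-3/2}.
\]
From now on we use $\varpi(K,\mu)\le K^{1/3}$. Fix a small $\delta>0$. The terms with $\mu\ge\delta N''N^3$ contribute to $\Theta$ at most a constant times
\[
N^{7/3}(N''/K)^{7/6}K^{1/3}(N''N^3)^{-1/2}K^{1/2}N^{-3/2}=(N''/N)^{2/3}K^{-1/3}.
\]
There remain $O(\log N)$ values of $\mu$. For each, $\mu^{-1/2}\|F_{K,\mu}\|_{L^2}=|\iint F\bar v|$ for some block $v$ with parameters $(K,\mu)$.

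If $N''\le100K$, then $|\iint F\bar v|\le\|b\|_{L^2}\|u_3\bar v\|_{L^2}\lesssim N^{-3}$ by \eqref{bil}. The contribution is $\lesssim N^{7/3}K^{1/3}N^{-3}\le N^{-1/3}$.

If $N''>100K$, we use the identity (see \cite{OT})
\[
k_1^4-k_2^4+k_3^4-k^4=(k_1-k_2)(k_1-k)\big(k_1^2+k_2^2+k_3^2+k^2+2(k_1+k_3)^2\big).
\]
The modulus of this expression is $\gtrsim N''N^3$. For small $\delta$, the integral therefore vanishes unless $\mu_j\gtrsim N''N^3$ for some $j\le3$. In that case $\varpi(N_j,\mu_j)\gtrsim (N'')^{1/3}$, so $\|u_j\|_{L^2}\lesssim(N'')^{-5/6}N^{-3/2}$. The product of the other two inputs is $O(N^{-5/4})$ in $L^2$ by \eqref{bil}, and $\|v\|_{L^\infty}\lesssim K^{1/2}$. The contribution is
\[
\lesssim N^{7/3}(N''/K)^{7/6}K^{5/6}(N'')^{-5/6}N^{-11/4}=N^{-5/12}(N''/K)^{1/3}\le N^{-1/12}.
\]
This proves \eqref{goal}.
\end{proof}

\subsection{The solution spaces}
Let $(p,\rho)=(6,6)$ if $d\le4$, and $(p,\rho)=(\frac{3d}2,\frac{6d}{3d-8})$ if $d\ge4$. Then $2/p+1/\rho=1/2$ and $\kappa(3,\rho)\le0$. Also $W^{s,\rho}\subset L^p$ for $s\ge\max\{s_d,0\}$.

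Let $s\ge s_d$ and $T\le1$. If $d=1$ and $s<0$, let $X^s_T$ and $\cN^s_T$ be the spaces of restrictions of $X^s$ and $\cN^s$ to $(0,T)$. In all other cases let
\[
X^s_T=C([0,T];H^s)\cap L^2H^{s+3/2}\cap L^3Z,\qquad \cN^s_T=L^1H^s,
\]
where $Z=W^{s,\rho}$ if $s\ge0$, and $Z=L^r$ with $3d/r=d/2-s$ if $s<0$.

\begin{lemma}\label{spaces}
For $A=iL+\Gamma_0$, and uniformly in $T\le1$,
\[
\|u\|_{X^s_T}\lesssim\|u(0)\|_s+\|(\partial_t+A)u\|_{\cN^s_T},\qquad
\|u_1\bar u_2u_3\|_{\cN^s_T}\lesssim\prod_j\|u_j\|_{X^s_T}.
\]
If two of the $u_j$ are fixed, the norm of the product as a map $X^s_T\to\cN^s_T$ of the third tends to $0$ with $T$.
\end{lemma}

\begin{proof}
For $s\ge0$, use \eqref{max}, \eqref{strich} and the fractional Leibniz rule. For $s<0$ and $d=2,3$, we have $L^{r/3}\subset H^s$ and
\[
\kappa(3,r)=\max\{(d+s-4)/3,\ (d+s-6)/6\}\le s,
\]
the last inequality being equivalent to $s\ge s_d$. So \eqref{strich} and H\"older's inequality suffice.

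For $s<0$ and $d=1$, only the linear estimate remains. Let $F\in\cN^s$ extend $(\partial_t+A)u$. Then $v=(\partial_t+i\Delta^2+\Lambda^3)^{-1}F$ satisfies $\|v\|_{X^s}\lesssim\|F\|_{\cN^s}$. By \eqref{emb},
\[
(\partial_t+A)(u-v)=(\Lambda^3-G)v\in L^2H^{s-3/2}.
\]
So \eqref{max} bounds $u-v$ in $Y^s$. Extend it beyond each endpoint by applying $e^{-it\Delta^2-|t|\Lambda^3}$ to the endpoint value, and use \eqref{emb} again.

If the two fixed factors are smooth, the product is bounded in $L^2(0,T;H^s)$ by $CT^{1/2}$ times the $L^\infty H^s$ norm of the third. The last claim follows by density.
\end{proof}

\section{Well-posedness for the damped 4NLS}\label{s3}

\begin{proposition}\label{lwp}
Let $s\ge s_d$. Each $u_0\in H^s$ has a neighborhood on which \eqref{cl} has a solution in $X^s_T$, for a common $T>0$. The solution is unique in $X^s_T$, is Lipschitz in the data, and satisfies $\|u\|_{X^s_T}\lesssim\|u(0)\|_s$.
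\end{proposition}

\begin{proof}
Let $v=S(t)u_0$ and consider the ball of radius $\epsilon\le1$ about $v$ in $X^s_T$. By Lemma \ref{spaces}, freezing two factors of the product in this ball gives a map $X^s_T\to\cN^s_T$ of norm at most $C\epsilon(1+\|u_0\|_s)+o(1)$ as $T\to0$. Also $\||v|^2v\|_{\cN^s_T}\to0$. Choose first $\epsilon$ and then $T$ small. For data near $u_0$, the Duhamel map of \eqref{abs} is then a contraction of the ball, and the stated bounds follow. The last claim of Lemma \ref{spaces} shows that two solutions with the same data agree for a short time, hence everywhere.
\end{proof}

\begin{lemma}\label{tame}
Let $u$ be a smooth solution on $[0,T]$, $T\le1$, with $\|u\|_{L^3L^p}\le R$. For $m\ge0$ and $j\in\mathbb N$,
\[
\|u\|_{L^\infty H^m}+\||u|^2u\|_{L^1H^m}+\sup_t\,t^{j/2}\|u(t)\|_{m+3j/2}\le C(R,m,j)\|u(0)\|_m .
\]
\end{lemma}

\begin{proof}
On an interval $[t_0,t_1]$ where $\|u\|_{L^3L^p}\le\epsilon$, the Leibniz rule and \eqref{strich} give
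\[
\||u|^2u\|_{L^1H^m}\lesssim\epsilon^2\|u\|_{L^3W^{m,\rho}}\lesssim\epsilon^2\big(\|u(t_0)\|_m+\||u|^2u\|_{L^1H^m}\big).
\]
Subdividing $[0,T]$, we bound the first two terms, and also $\|u\|_{L^2H^{m+3/2}}$. The third term is then treated as at the end of the proof of Lemma \ref{smooth}.
\end{proof}

Smooth data have local smooth solutions, since $H^m$ is an algebra for $m>d/2$. By Lemma \ref{tame}, these continue as long as $\|u\|_{L^3L^p}$ is finite. They satisfy
\begin{equation}\label{lyap}
\frac d{dt}E(u)=-2D(u),
\end{equation}
where
\begin{align*}
E(u)&=\|u\|_0^2,& D(u)&=\|au\|_{3/2}^2&&(d\le3),\\
E(u)&=\langle(L+1)u,u\rangle+\tfrac\lambda2\|u\|_{L^4}^4,& D(u)&=\|aH(u)\|_{-1/2}^2&&(d\ge4).
\end{align*}
For $d\ge4$, this follows by pairing $\partial_tu=-iH(u)+iu-\Gamma(u)$ with $H(u)$, because $\langle H(u),u\rangle$ is real. Since $H^2\subset L^4$, a bound on $\|u(0)\|_{\sigma_d}$ gives a bound on $\|u(t)\|_{\sigma_d}$ for all $t\ge0$.

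\begin{proposition}\label{apriori}
A smooth solution on $[0,T]$, $T\le1$, with $\|u(0)\|_{\sigma_d}\le R$ satisfies $\|u\|_{L^3L^p}\le C(R)$. In particular, smooth solutions are global.
\end{proposition}

\begin{proof}[Proof for $d\le7$]
Let $s=\max\{s_d,0\}$ and $Z=W^{s,\rho}$. Then $s+\kappa(3,\rho)<\sigma_d$, so $u_0\mapsto S(t)u_0$ is compact from $H^{\sigma_d}$ to $L^3Z$. Hence $\|S(t)u_0\|_{L^3(0,\delta;Z)}\to0$ as $\delta\to0$, uniformly on bounded sets. We also have
\[
\|u\|_{L^3Z}\le\|S(t)u(0)\|_{L^3Z}+C\|u\|_{L^3Z}^3 .
\]
A continuity argument bounds $u$ on an interval of length $\delta(R)$, and \eqref{lyap} allows us to iterate. The case $d=8$ is proved in Section \ref{s5}.
\end{proof}

\begin{proposition}\label{gwp}
The first paragraph of Theorem \ref{stab} holds. For $\cB$ as in that theorem and $u_0\in\cB$,
\begin{equation}\label{one}
\sup_{0\le t\le1}\|u(t)\|_s\le C_\cB\|u_0\|_s,\qquad\|u(1)\|_m\le C_{\cB,m}\|u_0\|_s .
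\end{equation}
\end{proposition}

\begin{proof}
Let $s\ge0$. The local solution is a limit in $X^s_T\subset L^3L^p$ of smooth solutions, so the bounds of Lemma \ref{tame} with $m=s$ hold for it. It is thus smooth for $t>0$, and global by Proposition \ref{apriori}.

Let $s<0$. Since $s+3/2>0$, we have $u(t_0)\in L^2$ for almost every $t_0$, and $\|u(t_0)\|_0\lesssim T^{-1/2}\|u_0\|_s$ for some $t_0<T/2$. The global $L^2$ solution starting at $t_0$ belongs locally to $X^s_T$. For $d=2,3$ this holds because $L^6\subset Z$. For $d=1$ that solution lies in $L^6_{t,x}$, as $\kappa(6,6)<0$, and hence in $Y^0$. By uniqueness it equals $u$. So $u$ is again global and smooth for $t>0$.

Covering the trajectory by finitely many neighborhoods from Proposition \ref{lwp} gives the Lipschitz dependence. On a compact set $\cB$ the local time $T$ is uniform, so the bounds above, Proposition \ref{apriori} and Lemma \ref{tame} give \eqref{one}. If $s\ge\sigma_d$, these last two results give \eqref{one} directly on bounded sets.
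\end{proof}

Since all these solutions are limits of smooth ones, they do not depend on the choice of $s$.

\section{Local controllability}\label{s4}

\subsection*{Proof of Proposition \ref{local}}
We use Russell's principle that stabilizability and reversibility imply controllability \cite{Ru}. Put $\check S(t)\psi=\overline{S(t)\bar\psi}$. By Lemma \ref{decay}, choose $T_0$ with $\|S(T_0)\|_{H^5\to H^5}\le1/2$. For small $\phi,\psi\in H^5$, set $y(t)=\check S(T_0-t)\psi$ and solve
\[
u(t)=S(t)\phi+y(t)-i\lambda\int_0^tS(t-t')|u|^2u(t')\,dt'
\]
by contraction in $C([0,T_0];H^5)$. The operator $\Gamma_0$ commutes with complex conjugation, so
\[
(\partial_t+iL)u+i\lambda|u|^2u=\Gamma_0(2y-u).
\]
Hence $u$ solves \eqref{eq} with a control supported in $\omega$.

The map $(\phi,\psi)\mapsto(u(0),u(T_0))$ is $C^1$ over $\R$. Its derivative at $0$ is $(\phi,\psi)\mapsto(\phi+\check S(T_0)\psi,\,S(T_0)\phi+\psi)$, which is invertible. So every small pair $(u_0,u_1)$ is attained.

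Suppose that $u_0,u_1$ are smooth. Then $\phi=u_0-\check S(T_0)\psi$ is smooth. If $u\in CH^m$ with $m\ge5$, the integral term lies in $CH^{m+1}$ by Lemma \ref{smooth}. The condition $u(T_0)=u_1$ then gives $\psi\in H^{m+1}$, so $u\in CH^{m+1}$. By induction $u$ is smooth. \qed

\section{Propagation of concentration in the energy-critical case}\label{s5}

Here $d=8$, $p=12$ and $\rho=3$. We use the following theorem of Pausader \cite[Proposition 3.2 and Corollary 5.1]{Pa}. Every datum in $\dot H^2(\R^8)$ generates a unique global solution $U\in C(\R;\dot H^2)$ of
\begin{equation}\label{euc}
i\partial_tU=\Delta^2U+\lambda|U|^2U,
\end{equation}
with conserved energy and finite global Strichartz norms. In particular $\nabla^2U\in L^3(\R\times\R^8)$ and $U\in L^3(\R;L^{12})$. Hence $|U|^2U\in L^1\dot H^2$, and $e^{it\Delta^2}U(t)$ converges in $\dot H^2$ as $t\to-\infty$.

\subsection{Concentrating linear waves}
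Let $N=N_n\to\infty$, $h=1/N$ and $x_n\to x_0$. In a normal chart at $x_0$, with a fixed cutoff $\chi$ equal to $1$ near $x_0$, put
\[
\cT_n\psi(x)=N^4\chi(x)\psi(N(x-x_n)),\qquad\psi\in L^2(\R^8).
\]
These maps are uniformly bounded, and $\|\cT_n\psi\|_0\to\|\psi\|_{L^2}$. Let $b\in C_c^\infty(T^*M)$ and $\beta\in C_c^\infty(\R)$. The semiclassical calculus \cite{Zw} gives, with errors in $L^2$,
\begin{equation}\label{sc}
\begin{split}
\operatorname{Op}_h(b)\cT_n\psi&=\cT_n\,b(x_0,-i\nabla)\psi+o(1),\\
\beta(-h^2\Delta)\cT_n\psi&=\cT_n\,\beta(-\Delta)\psi+o(1).
\end{split}
\end{equation}
By density it follows that
\begin{equation}\label{short}
e^{ir_n\Delta^2}\cT_n\psi=\cT_ne^{i\ell\Delta^2}\psi+o(1)\qquad\text{if }N^4r_n\to\ell\in\R .
\end{equation}
When $\hat\psi\in C_c^\infty(\R^8\setminus0)$, we set $\psi_n=\beta(-h^2\Delta)\cT_n\psi$, where $\beta\in C_c^\infty(0,\infty)$ and $\beta(|\xi|^2)=1$ on the support of $\hat\psi$. Then $\psi_n=\cT_n\psi+o(1)$, and $\|\psi_n\|_m\lesssim N^m$ for every real $m$.

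Let $V(t)$ be the $L^2$ adjoint of $\Lambda^2S(t)\Lambda^{-2}$. It is the semigroup associated with an operator $-i\Delta^2+G'$ of the form \eqref{class}.

\begin{lemma}\label{ext}
Let $\hat\psi\in C_c^\infty(\R^8\setminus0)$, $r_n\in[0,1]$ and $N^3r_n\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\theta=\infty$, then $V(r_n)\psi_n\to0$ in $L^2$. If $\theta<\infty$, then $V(r_n)\psi_n=e^{ir_n\Delta^2}\cT_n\psi^\theta+o(1)$, where $\|\psi^\theta\|_{L^2}\le\|\psi\|_{L^2}$ and $\psi^0=\psi$.
\item[(ii)] Let $\cT_n'$ have the same scales as $\cT_n$, and centers $x_n'\to x_0'$. If $\theta<\infty$ and $N^4r_n\to\infty$, then $\langle e^{ir_n\Delta^2}\cT_n\phi,\cT_n'\phi'\rangle\to0$ for all $\phi,\phi'\in L^2$.
\item[(iii)] $\lim_{B\to\infty}\limsup_{n}\|V(t)\psi_n\|_{L^3([BN^{-4},1]\times M)}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma \ref{smooth} gives $\|V(r_n)\psi_n\|_0\lesssim r_n^{-1}\|\psi_n\|_{-3}\lesssim(N^3r_n)^{-1}$. This settles the case $\theta=\infty$.

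Let $\Phi_\vartheta$ be the Hamiltonian flow of $-|\xi|^4$. By Egorov's theorem, for bounded $\vartheta$,
\[
e^{-i\vartheta h^3\Delta^2}\operatorname{Op}_h(b)e^{i\vartheta h^3\Delta^2}=\operatorname{Op}_h(b\circ\Phi_\vartheta)+O(h).
\]
Also $h^3G'\beta(-h^2\Delta)=\operatorname{Op}_h(a^2|\xi|^3\beta(|\xi|^2))+O(h)$. Define
\[
\widehat{\psi^\vartheta}(\xi)=\exp\Big(-\int_0^\vartheta(a^2|\xi|^3)\circ\Phi_{\vartheta'}(x_0,\xi)\,d\vartheta'\Big)\hat\psi(\xi).
\]
By \eqref{sc}, the function $y=e^{i\vartheta h^3\Delta^2}\beta(-h^2\Delta)\cT_n\psi^\vartheta$ satisfies $\partial_\vartheta y+h^3(-i\Delta^2+G')y=o(1)$ in $L^1_{\rm loc}L^2$. Since $V$ is bounded on $L^2$, Duhamel's formula proves (i).

(ii) By density, assume $\hat\phi,\hat\phi'\in C_c^\infty(\R^8\setminus0)$. If $\theta=0$, then \eqref{disp} bounds the inner product by $C(N^4r_n)^{-4}$.

Let $\theta>0$, and let $\Sigma$ be the set of $\xi\ne0$ such that $\Phi_\theta(x_0,\xi)$ lies over $x_0'$. As $\xi$ runs along a ray, the base point of $\Phi_\theta(x_0,\xi)$ runs along one geodesic, with arc length $4\theta|\xi|^3$. So $\Sigma$ meets each ray in a discrete set. It is thus a closed null subset of $\R^8\setminus0$, and by density we may assume that it does not meet the support of $\hat\phi$. Egorov's theorem and \eqref{sc} then show that $e^{ir_n\Delta^2}\cT_n\phi\to0$ in $L^2$ on a neighborhood of $x_0'$. This proves (ii).

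(iii) Since $\kappa(\frac52,\frac52)=-\frac45$, estimate \eqref{strich} gives $\iint|V(t)\psi_n|^{5/2}\lesssim N^{-2}$. On any time interval we therefore have
\[
\iint|V(t)\psi_n|^3\lesssim\big(N^{-4}\sup|V(t)\psi_n|\big)^{1/2}.
\]
If (iii) fails, then along a subsequence $|V(r_n)\psi_n(x_n')|\ge cN^4$, where $N^4r_n\to\infty$ and both $x'_n$ and $N^3r_n\in[0,\infty]$ converge. The functions $N^{-4}(V(r_n)\psi_n)(x_n'+y/N)$ are bounded in $H^5_{\rm loc}(\R^8)$. They tend weakly to $0$ by (i) and (ii), hence locally uniformly. This is a contradiction at $y=0$.
\end{proof}

\subsection{Proof of Proposition \ref{apriori} for $d=8$}
Suppose that $u_n$ are smooth solutions on $[0,\delta_n]\subset[0,1]$, bounded in $L^\infty H^2$, with $\|u_n\|_{L^3L^{12}}\to\infty$. Passing to subintervals, we may assume $\delta_n\to0$. Let $I_n^1,I_n^2,\dots$ be consecutive intervals, starting at $0$, on each of which the $L^3L^{12}$ norm equals $1$. Each $I^j_n$ exists for large $n$. We extract diagonal subsequences without further mention. The constants $c,C>0$ do not depend on $j$ or $n$.

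\smallskip\noindent\textbf{Step 1.} \emph{Each interval contains a concentration.}
Lemma \ref{tame} and \eqref{strich} give, on $I^j_n\times M$,
\begin{equation}\label{bounds}
\sum_NN^4\|P_Nu_n\|_{L^3}^2\le C,\qquad\|u_n\|_{L^6}\le C,\qquad\iint|P_Nu_n|^{5/2}\le CN^{-7}.
\end{equation}
The embedding $B^2_{3,3}\subset L^{12}$ gives $1\lesssim\sum_N(N^2\|P_Nu_n\|_{L^3})^3$. So $\iint|P_Nu_n|^3\ge cN^{-6}$ for some $N=N^j_n$. Compare this with the last bound in \eqref{bounds}, and with the Bernstein bound $\|P_Nu_n(t)\|_{L^3}\le CN^{-2/3}$. We obtain a point $(t^j_n,x^j_n)\in I^j_n\times M$ with
\begin{equation}\label{bubble}
|P_Nu_n(t_n^j,x_n^j)|\ge cN^2,\qquad |I^j_n|\ge cN^{-4}.
\end{equation}
In particular $N^j_n\to\infty$. We may assume that $x_n^j$ converges, and we use the same chart for equal limits.

\smallskip\noindent\textbf{Step 2.} \emph{Euclidean limits.}
Fix $j$ and drop it from the notation. Put
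\[
U_n(t,y)=N^{-2}u_n(t_n+N^{-4}t,\,x_n+y/N).
\]
The norms $\|U_n(t)\|_{L^4}$ and $\|\nabla^2U_n(t)\|_{L^2}$ are bounded, and $\partial_tU_n$ is bounded in $H^{-2}_{\rm loc}$. So $U_n\to U$ in $L^3_{\rm loc}$, locally uniformly in time. The terms $\Delta u_n$ and $\Gamma(u_n)$ are bounded in $H^{-1}$, so after rescaling they are $O(1/N)$ as distributions. Thus $U$ solves \eqref{euc}.

Fix $k\ge j$. On the limit of the rescaled intervals $I^1_n\cup\dots\cup I^k_n$, we have $\nabla^2U\in L^3_{t,y}$ by \eqref{bounds}. Hence $|U|^2U\in L^1\dot H^2$ and $U\in C\dot H^2$ there. So on all these intervals $U$ agrees with Pausader's global solution $U^j$ with datum $U(0)$. With $w_n=\Lambda^2u_n$ we have, at such times,
\begin{equation}\label{weak}
\langle w_n(t_n+N^{-4}t),\cT_n\psi\rangle\to\langle-\Delta U^j(t),\psi\rangle .
\end{equation}
This also holds along convergent sequences of rescaled times.

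The rescalings of $P_Nu_n(t_n)$ are bounded in $H^5_{\rm loc}$. They converge weakly to $\varphi(-\Delta)U^j(0)$, by \eqref{sc} and \eqref{weak}. So \eqref{bubble} gives $|\varphi(-\Delta)U^j(0,0)|\ge c$. By \eqref{euc}, $\varphi(-\Delta)U^j(t,0)$ is Lipschitz in $t$ with constant $C$. The limit $I^j$ of the rescaled $I^j_n$ contains $0$ and has length at least $c$. These facts and conservation of energy give
\begin{equation}\label{lower}
\|U^j\|_{L^3(I^j;L^{12})}\ge c,\qquad\inf_{t\in\R}\|\Delta U^j(t)\|_{L^2}\ge c .
\end{equation}

For each pair $j,k$ we may assume that
\[
|\log(N^j_n/N^k_n)|+(N^j_n)^4|t^j_n-t^k_n|+N^j_n\operatorname{dist}(x^j_n,x^k_n)
\]
either tends to infinity or stays bounded. In the second case we write $j\sim k$, and we assume that the relative parameters converge. This is an equivalence relation. If $k\sim j$, then $U^k$ is a translate and rescaling of $U^j$. So the limit of $I^k_n$ in the variables of $U^j$ carries an $L^3L^{12}$ norm of $U^j$ of at least $c$. These intervals have disjoint interiors, and $U^j\in L^3(\R;L^{12})$. Hence every class is finite, and \emph{there are infinitely many classes}.

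\smallskip\noindent\textbf{Step 3.} \emph{Each concentration is visible at time zero.}
Fix $j$. If $N^4t_n$ is bounded, replace $t_n$ by $0$ and translate $U^j$ accordingly; the classes do not change. We claim that $N^3t_n$ is bounded and that, for some $\phi$ with $\|\phi\|_{L^2}\le1$,
\begin{equation}\label{trace}
\liminf_n|\langle w_n(0),e^j_n\rangle|\ge c,\qquad e_n^j=e^{it_n\Delta^2}\cT_n\phi .
\end{equation}
If $t_n=0$, this follows from \eqref{weak} and \eqref{lower}.

Otherwise $N^4t_n\to\infty$. Let $W=\lim_{t\to-\infty}e^{it\Delta^2}(-\Delta U^j(t))$. By \eqref{lower} there is a unit vector $\psi$ with $\hat\psi\in C_c^\infty(\R^8\setminus0)$ and $|\langle W,\psi\rangle|\ge c$. For $B>0$ and $t_n'=t_n-BN^{-4}$, equation \eqref{abs} gives
\begin{multline*}
\langle w_n(t_n'),V(BN^{-4})\psi_n\rangle-\langle w_n(0),V(t_n)\psi_n\rangle\\
=\int_0^{t_n'}\langle\Lambda^2J(|u_n|^2u_n),V(t_n-t)\psi_n\rangle\,dt .
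\end{multline*}
By Lemma \ref{ext}(i), \eqref{short} and \eqref{weak}, the first term tends to $\langle-\Delta U^j(-B),e^{iB\Delta^2}\psi\rangle$. This in turn tends to $\langle W,\psi\rangle$ as $B\to\infty$. On $[0,t_n]\times M$, \eqref{bounds} gives
\[
\|\Lambda^2J(|u_n|^2u_n)\|_{L^{3/2}}\lesssim\|u_n\|_{L^6}^2\|u_n\|_{L^3W^{2,3}}\le C_j .
\]
By Lemma \ref{ext}(iii), the integral vanishes as $n\to\infty$ and then $B\to\infty$. Therefore
\[
\langle w_n(0),V(t_n)\psi_n\rangle\to\langle W,\psi\rangle .
\]
Lemma \ref{ext}(i) now shows that $\theta=\lim N^3t_n$ is finite, and it gives \eqref{trace} with $\phi=\psi^\theta$.

\smallskip\noindent\textbf{Step 4.} \emph{Orthogonality.}
If $j\not\sim k$, then $\langle e^j_n,e^k_n\rangle\to0$. Indeed, when the scales are not comparable this follows from spectral localization. Otherwise we may take the scales equal, after dilating one profile. If $N^4|t^j_n-t^k_n|\to\infty$, we apply Lemma \ref{ext}(ii). In the remaining case $N\operatorname{dist}(x^j_n,x^k_n)\to\infty$, and we apply \eqref{short}.

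Take representatives of $\ell$ different classes. Bessel's inequality and \eqref{trace} give $\ell c^2\le\sup_n\|u_n(0)\|_2^2$. By Step 2 we can take $\ell$ arbitrarily large, which is a contradiction. \qed

\section{Unique continuation property}\label{s6}

\begin{lemma}\label{anal}
Let $u$ solve \eqref{abs} for $t\in\R$ and be bounded in every $H^m$. Then $\sup_t\|\partial_t^nu\|_5\le C^{n+1}n!$ for all $n$.
\end{lemma}

\begin{proof}
Let $F=J(|u|^2u)$, $b_n=\sup_t\|\partial_t^nu\|_5$ and $f_n=\sup_t\|\partial_t^nF\|_5$. These are finite by the equation, and we may assume $b_0>0$. For $n\ge1$ and $0<\epsilon\le1$,
\[
\partial_t^nu(t)=S(\epsilon)\big(-A\partial_t^{n-1}u+\partial_t^{n-1}F\big)(t-\epsilon)+\int_0^\epsilon S(t')\partial_t^nF(t-t')\,dt' .
\]
Since $S(\epsilon)A$ is bounded on $H^5$, we get $b_n\le C\epsilon f_n+C_\epsilon(b_{n-1}+f_{n-1})$. Put $\Psi_n(z)=\sum_{j\le n}b_jz^j/j!$. The Leibniz rule in the algebra $H^5$ gives, for $z\ge0$,
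\[
\Psi_n\le b_0+C\epsilon\Psi_n^3+C_\epsilon z(\Psi_n+\Psi_n^3),
\]
with constants independent of $n$. Choose first $\epsilon$ and then $z_0>0$ so that the right side is less than $2b_0$ when $\Psi_n\le2b_0$ and $z\le z_0$. Since $\Psi_n(0)=b_0$, continuity gives $\Psi_n(z_0)\le2b_0$ for all $n$.
\end{proof}

\begin{lemma}\label{carl}
Let $w\in C^\infty(\R\times M)$ satisfy $|Lw|\le|\partial_tw|+C|w|$ and $\sup_t\|\partial_t^nw\|_0\le C^{n+1}n!$ for all $n$. If $w=0$ on $\R\times\omega_0$ for a nonempty open set $\omega_0$, then $w=0$.
\end{lemma}

\begin{proof}
We recall the global elliptic Carleman estimate (see \cite{FI,LL}). There is a smooth real function $\zeta$ on $M$ such that $\tau^{3/2}\|e^{\tau\zeta}v\|_0\lesssim\|e^{\tau\zeta}\Delta v\|_0$ for large $\tau$ and all smooth $v$ vanishing on $\omega_0$. Applying it twice to $L=(\Delta-1)\Delta$ gives $\tau^3\|e^{\tau\zeta}v\|_0\lesssim\|e^{\tau\zeta}Lv\|_0$.

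Put $B_n=\sup_t\|e^{\tau\zeta}\partial_t^nw\|_0$. For large $\tau$ we get $\tau^3B_0\le CB_1$. Kolmogorov's inequality \cite{Ko} states that $B_1\le2B_0^{1-1/n}B_n^{1/n}$; it extends to vector-valued functions by duality. Hence $(c\tau^3)^nB_0\le B_n$. Taking $\tau=n$, we find
\[
\sup_t\|w(t)\|_0\le e^{n(\max\zeta-\min\zeta)}\,C^{n+1}n!\,(cn^3)^{-n}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{ucp}
If $u$ is as in Lemma \ref{anal} and $D(u(t))=0$ for all $t$, then $u=0$.
\end{proposition}

\begin{proof}
The hypothesis gives $\Gamma(u)=0$. Let $\omega_0=\{a\ne0\}$. If $d\le3$, then $u=0$ on $\R\times\omega_0$, and Lemmas \ref{anal} and \ref{carl} apply to $w=u$.

If $d\ge4$, then $v=e^{-it}u$ solves $i\partial_tv=H(v)$, and $H(v)=0$ on $\R\times\omega_0$. So $w=\partial_tv$ vanishes there, and it solves
\[
i\partial_tw=(L+1)w+\lambda(2|v|^2w+v^2\bar w).
\]
The two lemmas give $w=0$. Then $\langle H(v),v\rangle=0$, and $v=0$ because $\lambda>0$.
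\end{proof}

\section{Stabilization and control: global results}\label{s7}

\subsection{Proof of Theorem \ref{stab}}
By \eqref{one}, \eqref{lyap}, Proposition \ref{apriori} and Lemma \ref{tame}, the set $\{u(t):u_0\in\cB,\ t\ge1\}$ is bounded in every $H^m$. We claim that $E(u(t))\to0$ uniformly on $\cB$.

If not, there are such solutions $u_n$ and times $t_n\to\infty$ with $E(u_n(t_n))\ge\delta>0$. The total dissipation after time $1$ is bounded. So $[1,t_n]$ contains intervals whose lengths tend to infinity and on which $\int D(u_n)\,dt\to0$. Center these intervals at $0$ and apply Ascoli's theorem. We obtain a solution on $\R$, bounded in every $H^m$, with $D(u)=0$ and $E(u)\ge\delta$. This contradicts Proposition \ref{ucp}.

By interpolation, $u(t)\to0$ in every $H^m$, uniformly on $\cB$. Let $m\ge\max\{5,s\}$. For $t\ge t_0\geq1$, Lemma \ref{decay} gives
\[
\|u(t)\|_m\le Ce^{-2\gamma(t-t_0)}\|u(t_0)\|_m+C\int_{t_0}^te^{-2\gamma(t-t')}\|u(t')\|_m^3\,dt' .
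\]
Choose $t_0=t_0(\cB,m)$ so that $C\|u(t)\|_m^2\le\gamma$ for $t\ge t_0$. Gronwall's lemma gives $\|u(t)\|_m\le Ce^{-\gamma(t-t_0)}\|u(t_0)\|_m$. On $[1,t_0]$ we have $\|u(t)\|_m\le C_{\cB,m}\|u_0\|_s$ by \eqref{one} and Lemma \ref{tame}. Together with \eqref{one}, this proves both estimates. \qed

\subsection{Proof of Theorem \ref{control}}
We may assume that $\cB$ is invariant under complex conjugation. It is relatively compact in $H^{s_d}$ if $d\le7$, and bounded in $H^2$ if $d=8$. By Theorem \ref{stab} there is a time $T_1$ at which every solution of \eqref{cl} starting in $\cB$ is smooth and has $H^5$ norm less than the $\epsilon$ of Proposition \ref{local}.

Let $v$ and $w$ be the solutions with data $u_0$ and $\bar u_1$, and put $T=2T_1+T_0$. Take $u=v$ on $[0,T_1]$ and $u(t)=\bar w(T-t)$ on $[T-T_1,T]$. Equation \eqref{eq} is invariant under $(u,f)\mapsto(\bar u,\bar f)(T-\cdot)$, so both pieces are trajectories with controls supported in $\omega$. Join them by Proposition \ref{local}.

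The control lies in $L^1H^{s-3/2}$, because $v,w\in L^2H^{s+3/2}$ and, for $d\ge4$, their cubic terms lie in $L^1H^s$. \qed

\section{Optimality of the exponents}\label{s8}

We prove Theorem \ref{sharp}. Part (i) rests on a transfer from high to low frequencies, as in \cite{BT}. Part (ii) is the small dispersion argument of \cite{CCT}. Both effects occur before the wave reaches $\omega$.

Work in a chart disjoint from $\overline\omega$. For $\phi\in C_c^\infty(\R^d)$ put $\phi_N(x)=\phi(Nx)$. Then $\|\phi_N\|_s\lesssim N^{s-d/2}$, provided that $s>-d/2$ or that enough moments of $\phi$ vanish. Set
\[
|v|_N=N^{d/2}\big(\|v\|_0+N^{-5}\|v\|_5\big).
\]
Uniformly in $N$, this is an algebra norm that controls $\|v\|_{L^\infty}$. The operator $G_1$ and the semigroup of the feedback are uniformly bounded in it for $t\le1$. The feedback vanishes on functions supported in the chart.

\subsection{Proof of (i)}
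Choose a real $\phi$ with enough vanishing moments and with $\int\phi^3\ne0$. Such a function exists: otherwise polarization would give $\int\phi^2\tilde\phi=0$ for all real $\phi,\tilde\phi$ with those vanishing moments, and $\phi^2$ would be a polynomial. Let $\nu=N^{5/3}\log N$ and $u(0)=\nu\phi_N$. Then $\|u(0)\|_s\lesssim N^{s+7/6}\log N\to0$.

Put $v=u/\nu$. We have $|L\phi_N|_N\lesssim N^4$ and $\nu^2\lesssim N^4$. Duhamel's formula shows that, for small $b>0$, the solution exists up to $t_N=bN^{-4}$, with $|v(t)-\phi_N|_N\le Cb$. Let $\chi$ be a real cutoff in the chart, equal to $1$ near $0$. Then
\[
\Big|\int|v|^2v\chi-\frac1N\int\phi^3\Big|\le\frac{Cb}N .
\]
Fix $b$ with $Cb\le\frac12|\int\phi^3|$. Since $\chi\Gamma(u)=0$,
\[
\frac d{dt}\int u\chi=-i\int u\,L\chi-i\lambda\nu^3\int|v|^2v\chi .
\]
Integration over $[0,t_N]$ gives
\[
\Big|\int u(t_N)\chi\Big|\ge c\nu^3N^{-5}-C\nu N^{-4}-o(1)=c(\log N)^3-o(1).
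\]
Hence $\|u(t_N)\|_s\to\infty$. \qed

\subsection{Proof of (ii)}
Choose $\phi$ equal to $1$ on the unit ball, with enough vanishing moments. Let $\nu=\epsilon N^{d/2-s}$, so that $N^4/\nu^2\to0$. For $1\le b\le2$, let $u_b$ be the solution with datum $b\nu\phi_N$. This datum has $H^s$ norm $O(\epsilon)$.

The function $b\phi_Ne^{-i\lambda\tau b^2|\phi_N|^2}$ solves the equation satisfied by $\nu^{-1}u_b(\tau/\nu^2)$, up to an error $O(N^4/\nu^2)$ in $|\cdot|_N$ on bounded intervals of $\tau$. By Gronwall's lemma, the solution exists on any such interval for large $N$, and the difference tends to $0$ in $|\cdot|_N$.

Compare $b=1$ with $b_n=(1+1/n)^{1/2}$ at $\tau_n=n\pi/|\lambda|$. Take $N=N_n$ so large that the approximation errors and $t_n=\tau_n/\nu^2$ tend to $0$. The data differ by $O(\epsilon/n)$ in $H^s$. At time $\tau_n$, on $\{|x|\le1/N\}$, the two approximations are constants of modulus at least $1$ with opposite phases. Test against $\eta_N$, where $\eta\ge0$ is a bump in the unit ball. Since $\|\eta_N\|_{-s}\lesssim N^{-s-d/2}$, we obtain for large $n$
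\[
\|u_1(t_n)-u_{b_n}(t_n)\|_s\gtrsim\nu N^{-d}N^{s+d/2}=\epsilon .
\]
This completes the proof. \qed

\end{document}
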